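# A Short Proof of the Wavelet Compressibility of Compound Poisson Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, elementary proof of the bounds of Aziznejad and Fageot on the greedy Haar approximation of compound Poisson processes. We first express the mean squared error exactly, in terms of the number of retained wavelets that cover each jump. A count of dyadic intervals then gives the upper bound, and a double count followed by Jensen's inequality gives the lower bound. The argument also sharpens the original theorem. With $M$ retained coefficients and $N$ jumps, the error is comparable to $\mathbb E[2^{-M/N}]$ up to constants, instead of factors $M^{\pm1}$.

*Index Terms:* Compound Poisson processes, Haar wavelets, greedy approximation, random tries.

## I. Introduction

### A. Wavelets and Random Piecewise-Constant Signals

Compound Poisson processes are the basic random model for piecewise-constant signals [1]. Wavelets represent such signals efficiently because a discontinuity affects only a bounded number of coefficients at each scale [2]. This principle has been quantified in several stochastic settings. Cohen and d'Ales studied the mean squared error of nonlinear wavelet approximation for piecewise stationary processes [3]. Fageot, Unser, and Ward used Besov regularity to show that, for compound Poisson models, the best $M$-term error almost surely decays faster than every power of $M$ [4].

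### B. The Theorem of Aziznejad and Fageot

The work closest to ours is [5]. Its authors consider the *greedy* scheme, which retains the first $M$ nonzero Haar coefficients of a compound Poisson process on the unit interval. They assume that the jump heights are centered and have a density and a finite variance. Their main result [5, Theorem 1] states that, for some constants $C_1,C_2>0$ and all $M\ge1$, the mean squared error satisfies

$$
C_1M^{-1}\,\mathbb E\big[2^{-M/N}\big]\le \mathrm{MSE}^{\rm greedy}_M\le C_2M\,\mathbb E\big[2^{-M/N}\big],\tag{1}
$$

where $N$ is the number of jumps.

Their proof is the only one we know of. It places the greedy error between the errors of two linear approximations, truncated at a random scale. That scale is controlled through the smallest gap between jumps, whose law is derived from the volume of the $\ell_1$ ball. The gap and the wavelet coefficients are dependent, so an auxiliary event is constructed to decouple them. Poisson tail estimates then complete each of the two bounds.

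### C. Contributions

We prove (1) without the factors $M^{-1}$ and $M$ (Theorem 1 and Table I). The simplification comes from assigning to each jump its own *depth*, the number of retained wavelets that cover it. The error is an exact convex function of the depths (Proposition 1). For the lower bound it therefore suffices to bound the mean of their sum, which follows from linearity of expectation. The smallest gap, its law, the decoupling event, and the Chernoff bounds are no longer needed.

**Table I.** Bounds on $\mathrm{MSE}^{\rm greedy}_M\big/\big(\sigma^2\,\mathbb E[2^{-M/N}]\big)$ for Poisson parameter $\lambda$ and jump variance $\sigma^2$.

| | Lower bound | Upper bound |
|---|---|---|
| [5, Appendix E] | $\dfrac{1}{48\mathrm e\,(1+\mathrm e^{2\lambda})\,M}$ | $\dfrac23\,(1+\mathrm e^{2\lambda})\,M$ |
| **Theorem 1** | $\dfrac1{12}$ | $\dfrac23\Big(2+\dfrac\lambda M\Big)$ |

Several ingredients come from earlier work. From [5] we take the conditioning on $N$, the observation that a coefficient is nonzero exactly when its support contains a jump, and the resulting bound of $N$ coefficients per scale. Counting the coarse scales separately is a standard device for dyadic partitions; see, *e.g.*, [6, Proposition 3.9]. Our estimate of the depths is a form of the classical fact that a binary trie on $n$ uniform keys has mean depth $\log_2n+O(1)$ [7, Section 6.3], [8]. Everything we use from these sources is proved below.

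### D. Outline

Section II fixes the notation and treats a single jump. Section III states the exact formula for the error, and Section IV the main theorem. Appendices A and B contain the full proof. Appendix C derives the resulting decay rate.

## II. Mathematical Preliminaries

### A. Compound Poisson Processes

Let $h_\tau=\mathbf 1_{[\tau,1)}$ be the unit step at $\tau$. On $[0,1)$, a compound Poisson process with parameter $\lambda>0$ has the standard representation

$$
s=\sum_{i=1}^N a_i\,h_{\tau_i}.\tag{2}
$$

Here $N$ is Poisson with mean $\lambda$, the locations $\tau_i$ are uniform on $[0,1)$, the heights $a_i$ share a common law, and all these variables are independent. As in [5], we assume throughout that the law of the heights has a density, zero mean, and finite variance $\sigma^2$. In particular, $\sigma^2>0$.

We write $\mathbb E_n$ for the expectation given $N=n$, and $\{x\}$ for the fractional part of $x$. When $N=0$, the process vanishes and $2^{-M/N}$ is read as $0$.

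### B. Haar Wavelets

The dyadic intervals of *scale* $j\ge0$ are $I=[k2^{-j},(k+1)2^{-j})$, with $0\le k<2^j$. We list them by increasing scale, and from left to right within a scale. The wavelet $\psi_I$ equals $|I|^{-1/2}$ on the left half of $I$, equals $-|I|^{-1/2}$ on the right half, and vanishes elsewhere.

The constant $\phi=1$, followed by the $\psi_I$ in this order, is the orthonormal Haar basis of $L_2([0,1))$. Together with $\phi$, the wavelets of scale less than $j$ span the functions that are constant on each interval of scale $j$.

### C. Haar Decomposition of a Single Jump

Direct integration gives

$$
\langle h_\tau,\phi\rangle=1-\tau,\qquad \langle h_\tau,\psi_I\rangle=-|I|^{-1/2}\operatorname{dist}(\tau,\mathbb R\setminus I).\tag{3}
$$

Moreover, for every $j\ge0$,

$$
\sum_{|I|\le2^{-j}}\langle h_\tau,\psi_I\rangle^2=2^{-j}\,u(1-u),\qquad u=\{2^j\tau\}.\tag{4}
$$

Indeed, the left side is the squared error made by replacing $h_\tau$ with its average on each interval of scale $j$. Only the interval containing $\tau$ contributes. It has length $2^{-j}$, and $h_\tau$ equals $0$ on a proportion $u$ of it and $1$ on the rest, so its variance there is $u(1-u)$.

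## III. The Greedy Approximation Scheme

### A. Mean Squared Error

**Definition 1** ([5]). For $M\ge1$, the greedy approximation $\mathrm P^{\rm greedy}_M(f)$ is the sum of the first $M$ nonzero terms of the Haar expansion of $f$, or of all of them if there are fewer. We set

$$
\mathrm{MSE}^{\rm greedy}_M=\mathbb E\big[\|s-\mathrm P^{\rm greedy}_M(s)\|_2^2\big].
$$

### B. The Depth of a Jump

**Definition 2.** Suppose that $N\ge1$. A dyadic interval is *occupied* if it contains one of $\tau_1,\dots,\tau_N$. Let $\mathcal T$ be the set of the first $M-1$ occupied intervals. The *depth* $D_i$ is the number of intervals of $\mathcal T$ that contain $\tau_i$.

There is one interval containing $\tau_i$ at each scale. These intervals are all occupied and are listed in order of scale, so those in $\mathcal T$ are exactly the ones of scale less than $D_i$. Proposition 1, proved in Appendix A, shows that the depths determine the error.

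**Proposition 1.** *For all $n,M\ge1$,*

$$
\mathbb E_n\big[\|s-\mathrm P^{\rm greedy}_M(s)\|_2^2\big]=\frac{\sigma^2}{6}\,\mathbb E_n\Big[\sum_{i=1}^n2^{-D_i}\Big].\tag{5}
$$

## IV. Compressibility of Compound Poisson Processes

We can now state the main result.

**Theorem 1.** *Consider a compound Poisson process with parameter $\lambda>0$ whose jump heights have a density, zero mean, and finite variance $\sigma^2$. For every integer $M\ge1$,*

$$
\frac{\sigma^2}{12}\,\mathbb E\big[2^{-M/N}\big]\le\mathrm{MSE}^{\rm greedy}_M\le\frac{2\sigma^2}{3}\Big(2+\frac\lambda M\Big)\,\mathbb E\big[2^{-M/N}\big].\tag{6}
$$

*In particular, (1) holds with $C_1=\sigma^2/12$ and $C_2=2\sigma^2(2+\lambda)/3$.*

The proof is in Appendix B, and its idea is as follows. It takes about $\log_2n$ scales to isolate a typical jump among $n$. After that, each retained wavelet adds one unit of depth to one jump. The depths are thus about $\log_2n+M/n$, and the $n$ terms in (5) add up to about $2^{-M/n}$.

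For $M\ge\lambda$, the two sides of (6) differ by a factor of at most $24$, whatever the law of the heights. They give the following decay rate, which is derived in Appendix C.

**Corollary 1.** *For a fixed process as in Theorem 1, as $M\to\infty$,*

$$
\ln\mathrm{MSE}^{\rm greedy}_M=-\sqrt{(2\ln2)\,M\ln M}+O(\sqrt M).\tag{7}
$$

Hence $M^k\,\mathrm{MSE}^{\rm greedy}_M\to0$ for every $k$, and $\mathrm e^{\alpha M}\,\mathrm{MSE}^{\rm greedy}_M\to\infty$ for every $\alpha>0$. This recovers [5, Theorem 2]. Exponents of the same form as in (7) are known in the quantization of jump processes [9], [10].

*Remark.* Avoiding the decoupling event also removes a difficulty in the arXiv version of [5, Appendix E]. That event confines $n-1$ specified jumps to a subinterval of $[0,1/2]$, so its probability given $N=n$ is at most $2^{-(n-1)}$. The value $(1-1/n)^{n-1}$ used there is its probability conditional on this confinement. Theorem 1 shows that the statement (1) is nevertheless correct.

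## V. Conclusion

The greedy Haar error of a compound Poisson process is given exactly by the depths of its jumps. Two elementary counts of these depths prove the theorem of Aziznejad and Fageot and close the gap of order $M^2$ between its bounds. The exact formula relies on the retained wavelets being determined by the jump locations alone. The best $M$-term scheme also depends on the heights, so a lower bound for it would require a further argument.

## Appendix A. Proof of Proposition 1

*Proof.* We average first over the heights and then over the locations.

**Heights:** Fix $\tau_1,\dots,\tau_n$. Almost surely, none of them is a dyadic rational. By (2) and (3), each Haar coefficient of $s$ is a linear form in $(a_1,\dots,a_n)$. This form is nonzero for $\phi$ and for the occupied intervals, and identically zero for the other intervals. Since $(a_1,\dots,a_n)$ has a density, it almost surely avoids the kernels of the countably many nonzero forms. The greedy scheme therefore retains exactly $\phi$ and the $\psi_I$ with $I\in\mathcal T$.

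The set $\mathcal T$ does not depend on the heights, which are independent and centered. By Parseval's identity, the mean of the squared error over the heights is

$$
\sigma^2\sum_{i=1}^n\sum_{I\notin\mathcal T}\langle h_{\tau_i},\psi_I\rangle^2=\sigma^2\sum_{i=1}^n2^{-D_i}\,U_i(1-U_i),\qquad U_i=\{2^{D_i}\tau_i\}.\tag{8}
$$

The equality follows from (4), because only the intervals containing $\tau_i$ contribute to the inner sum, and those outside $\mathcal T$ are the ones of scale at least $D_i$.

**Locations:** Whether an interval belongs to $\mathcal T$ depends only on its own occupancy and on that of the intervals listed before it. The event $D_i=j$ is therefore determined by the first $j$ binary digits of $\tau_1,\dots,\tau_n$. The variable $\{2^j\tau_i\}$ is uniform on $[0,1)$ and independent of these digits. Hence $U_i$ is uniform conditionally on $D_i$. Taking expectations in (8) and using $\int_0^1u(1-u)\,\mathrm du=1/6$ gives (5). ∎

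## Appendix B. Proof of Theorem 1

*Proof.* Let $S=\sum_{i=1}^N2^{-D_i}$, so that $\mathrm{MSE}^{\rm greedy}_M=\sigma^2\,\mathbb E[S]/6$ by Proposition 1. We condition on $N=n\ge1$ and write $n=y2^\ell$, with $\ell\ge0$ an integer and $1\le y<2$.

**Upper bound:** If at most $M-1$ occupied intervals have scale less than $j$, then they all belong to $\mathcal T$. In that case every depth is at least $j$, and $S\le n2^{-j}$.

For $n\le M$, take $j=\ell+q-1$, where $q=\lfloor M/n\rfloor\ge1$. There are $2^\ell-1\le n-1$ intervals of scale less than $\ell$, and at most $n$ occupied ones at each of the next $q-1$ scales. The total is at most $nq-1\le M-1$, so

$$
S\le y\,2^{1-q}\le8\cdot2^{-M/n}.
$$

For $n>M$, take $j=\lfloor\log_2M\rfloor$. There are only $2^j-1\le M-1$ intervals of smaller scale, so $S\le2n/M$.

We now average over $N$, using $n\,\mathbb P(N=n)=\lambda\,\mathbb P(N=n-1)$ and the fact that $2^{-M/N}\ge1/2$ when $N\ge M$:

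$$
\mathbb E[S]\le8\,\mathbb E\big[2^{-M/N}\big]+\frac{2\lambda}M\,\mathbb P(N\ge M)\le\Big(8+\frac{4\lambda}M\Big)\mathbb E\big[2^{-M/N}\big].
$$

This gives the upper bound in (6).

**Lower bound:** Let $K_I$ be the number of jumps in $I$. Counting in two ways the pairs $(i,I)$ with $\tau_i\in I\in\mathcal T$, we obtain

$$
\sum_{i=1}^nD_i=\sum_{I\in\mathcal T}K_I\le M+\sum_{I\text{ occupied}}(K_I-1).
$$

The contribution of scale $j$ to the last sum is at most $n$. Since $K-1\le\binom K2$, it is also at most the number of pairs of jumps that share an interval of scale $j$, whose mean is $\binom n22^{-j}$. We use the first bound for $j<\ell$ and the second for $j\ge\ell$:

$$
\frac1n\,\mathbb E_n\Big[\sum_{i=1}^nD_i\Big]\le\frac Mn+\ell+\frac n2\sum_{j\ge\ell}2^{-j}=\frac Mn+\ell+y.
$$

Jensen's inequality for $x\mapsto2^{-x}$, applied both to the average over $i$ and to $\mathbb E_n$, yields

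$$
\mathbb E_n[S]\ge n\,2^{-M/n-\ell-y}=y\,2^{-y}\,2^{-M/n}\ge\tfrac12\,2^{-M/n},
$$

where we used $2^y\le2y$ on $[1,2]$. Averaging over $N$ gives the lower bound in (6). ∎

## Appendix C. Proof of Corollary 1

*Proof.* For $M\ge2$, set $r=M\ln2$ and $t=\frac12\ln M$. By Theorem 1, it suffices to show that $\ln\mathbb E[\mathrm e^{-r/N}]=-2\sqrt{rt}+O(\sqrt M)$.

Since $r/n+tn\ge2\sqrt{rt}$ for all $n\ge1$, we have

$$
\mathbb E[\mathrm e^{-r/N}]\le\mathrm e^{-2\sqrt{rt}}\,\mathbb E[\mathrm e^{tN}]=\mathrm e^{-2\sqrt{rt}+\lambda(\sqrt M-1)}.
$$

Conversely, let $n=\lceil\sqrt{r/t}\,\rceil$. For large $M$ we have $n\le\sqrt M=\mathrm e^t$, and hence $n!\le\mathrm e^{tn}$. Keeping only the term $N=n$ gives

$$
\mathbb E[\mathrm e^{-r/N}]\ge\mathrm e^{-\lambda}\lambda^n\,\mathrm e^{-r/n-tn}\ge\mathrm e^{-\lambda}\lambda^n\,\mathrm e^{-2\sqrt{rt}-t}=\mathrm e^{-2\sqrt{rt}+O(\sqrt M)}.
$$

The two estimates prove (7). ∎

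## References

[1] M. Unser and P. D. Tafti, *An Introduction to Sparse Stochastic Processes*. Cambridge University Press, 2014.

[2] P. Prandoni and M. Vetterli, "Approximation and compression of piecewise smooth functions," *Phil. Trans. R. Soc. Lond. A*, vol. 357, 1999.

[3] A. Cohen and J.-P. d'Ales, "Nonlinear approximation of random functions," *SIAM J. Appl. Math.*, vol. 57, no. 2, pp. 518–540, 1997.

[4] J. Fageot, M. Unser, and J. P. Ward, "The $n$-term approximation of periodic generalized Lévy processes," *J. Theoret. Probab.*, vol. 33, 2020. arXiv:1702.03335.

[5] S. Aziznejad and J. Fageot, "The wavelet compressibility of compound Poisson processes," *IEEE Trans. Inf. Theory*, vol. 68, no. 4, 2022. arXiv:2003.11646.

[6] S. Chatterjee and S. Goswami, "Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees," arXiv:1911.11562, 2019.

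[7] D. E. Knuth, *The Art of Computer Programming, Vol. 3: Sorting and Searching*. Addison-Wesley, 1973.

[8] L. Devroye, "A note on the average depth of tries," *Computing*, vol. 28, 1982.

[9] H. Luschgy and G. Pagès, "Functional quantization rate and mean regularity of processes with an application to Lévy processes," *Ann. Appl. Probab.*, vol. 18, 2008. arXiv:math/0601774.

[10] F. Aurzada, S. Dereich, M. Scheutzow, and C. Vormoor, "High resolution quantization and entropy coding of jump processes," *J. Complexity*, vol. 25, 2009. arXiv:0712.0964.
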